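# Distribution-free uniform bounds and second-order gains for constrained polynomial spline estimation of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained polynomial spline estimator of Xue and Wang is the least squares fit to the empirical distribution function by a spline with nondecreasing coefficients. We show that this fit, truncated to $[0,1]$, is within a constant factor of the best uniform approximation from the same class. The result holds for every sample without ties and every degree $p\ge1$, provided that the knot intervals contain comparable numbers of observations. For $p\ge2$ this proviso cannot be omitted. It yields finite-sample bounds for every continuous distribution and, for a growing number of balanced knots of order at most $\sqrt n$, a necessary and sufficient condition for the functional central limit theorem. For quantile knots and a positive $C^p$ density on a compact interval, we remove the logarithm from the known uniform rate and find the exact second-order term of the averaged squared error. A data-driven knot number attains the best value of this term when the distribution function is not a polynomial of degree at most $p$, and is first-order efficient for every continuous distribution.

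**Keywords:** Dvoretzky–Kiefer–Wolfowitz inequality; empirical process; knot selection; monotone spline; second-order efficiency

**AMS Subject Classification:** 62G05; 62G20; 62G30; 41A15

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous cumulative distribution function (CDF) $F$, and let $F_n$ be their empirical distribution function. The uniform error of $F_n$ is controlled without any further knowledge of $F$: for all $n$ and $t>0$,

$$P\{\sup_x|F_n(x)-F(x)|>t\}\le 2e^{-2nt^2} \tag{1}$$

(Massart 1990). One would like a smooth estimator to keep this protection, and to improve on $F_n$ when $F$ is itself smooth.

Integrated kernel estimators go back to Nadaraya (1964), and their second-order gain in mean squared error to Azzalini (1981) and Reiss (1981). Golubev and Levit (1996) studied second-order minimaxity. Wang, Cheng and Yang (2013) showed, under smoothness conditions, that the kernel estimator is uniformly close to $F_n$. Zieliński (2007) observed that an inequality like (1) requires a bandwidth adapted to the sample. For spline projections on dyadic knots and a bounded density, Giné and Nickl (2010) proved a functional central limit theorem. Their estimators need not be monotone.

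Following the regression approach of Cheng and Peng (2002), Xue and Wang (2010) fitted a spline with ordered coefficients to the points $(X_i,F_n(X_i))$. For this constrained polynomial spline (CPS) estimator they obtained a uniform rate with stochastic term $(\log n/n)^{1/2}$, and pointwise asymptotic normality. They assumed a smooth density bounded away from zero on a compact support, a bounded mesh ratio, and $o(\sqrt n)$ knots. Their argument is that the constraint eventually becomes inactive. They left open the explicit dependence of bias and variance on the knot number.

Existing stability theory does not remove these assumptions, because it restricts the design. Shadrin (2001) bounds the unconstrained spline projection for Lebesgue measure, and Huang (2003) for design densities bounded above and below. Lebair and Shen (2015), extending Shen and Wang (2011), treat constrained splines with nearly equal knot spacings and design gaps of order $1/n$. In our problem the design is the sample itself, and it may have gaps, clusters and heavy tails.

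In this paper we prove a uniform bound with no assumption on the design. For knots that divide the sample into comparable parts, the truncated CPS estimator is a near-best uniform approximation to $F_n$, whether or not the constraint is active. The proof uses the fact that the response $F_n$ is also the distribution function of the design. If a spline approximates $F_n$ well, polynomial inequalities force the design to be regular. If none does, monotonicity controls the error. The resulting inequalities resemble those of Marshall (1970) and Kiefer and Wolfowitz (1976) for concave CDFs, but $F$ need only be continuous. Under the smoothness assumptions of Xue and Wang, and with quantile knots, we also answer their second-order question for the averaged squared error. We do not treat pointwise bias and variance.

Section 2 defines the estimator and a knot selection rule. Section 3 states the results, and Section 4 gives examples showing that their restrictions are needed. The proofs are in the appendices.

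## 2. Spline estimation

Fix a degree $p\ge1$. Let $n\ge2$, and let $X_{(1)}<\dots<X_{(n)}$ be the ordered sample. Take knots $s_0<\dots<s_K$ such that $I=[s_0,s_K]$ contains the sample. The knots and their number may depend on the data. Put $s_j=s_0$ for $j<0$ and $s_j=s_K$ for $j>K$.

The *cells* are $I_1=[s_0,s_1]$ and $I_j=(s_{j-1},s_j]$ for $2\le j\le K$. Let $\mu_j$ be the fraction of the sample in $I_j$, and let $\mu=\max_j\mu_j$. Let $B_1,\dots,B_J$, with $J=K+p$, be the normalised B-splines of degree $p$, so that $B_l$ has support $[s_{l-p-1},s_l]$. Write

$$\mathcal M=\Big\{\sum_l\beta_lB_l:\ \beta_1\le\dots\le\beta_J\Big\},\qquad \langle g,h\rangle_n=\frac1n\sum_ig(X_i)h(X_i),\qquad\|g\|_n^2=\langle g,g\rangle_n .$$

The CPS estimator $\hat F$ is any minimiser of $\|g-F_n\|_n$ over $\mathcal M$, chosen measurably. Its truncation is

$$\bar F=\min\{\max(\hat F,0),1\}.$$

Both are set equal to $0$ to the left of $I$ and to $1$ to the right of $I$, where they therefore agree with $F_n$. For a bounded function $G$, define

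$$\delta(G)=\min_{g\in\mathcal M}\sup_I|g-G|,\qquad \omega(G)=\max_{j}\sup_{x,y\in[s_{j-1},s_j]}|G(x)-G(y)| .$$

### 2.1. Knot number selection

For $K\le n/2$, the *quantile knots* are $s_0=X_{(1)}$ and $s_j=X_{(\lceil jn/K\rceil)}$, $1\le j\le K$. This is essentially the placement recommended by Xue and Wang. Each cell then contains $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ observations. Denote the resulting estimators by $\hat F_K$ and $\bar F_K$.

With $Z_m(u)=\sum_{k\in\mathbb Z}(u+k)^{-m}$, set

$$c_p=\frac1{4\pi^2}\int_0^1\Big\{Z_2(u)-\frac{Z_{2p+4}(u)}{Z_{2p+2}(u)}\Big\}\,du. \tag{2}$$

The ratio is a weighted mean of the terms of $Z_2(u)$, so $c_p>0$. For example, $c_1=(3+2\sqrt3)/60$. Let $\hat K$ be the smallest minimiser of

$$R(K)=\|\hat F_K-F_n\|_n^2-\frac{2c_p}{nK} \tag{3}$$

among the integers $K\in[\log n,n/2]$ for which $\sup_x|\bar F_K-F_n|\le(n\log n)^{-1/2}$.

Criterion (3) is in the spirit of Mallows (1973), and it contains no unknown constant. The side condition is borrowed from Giné and Nickl (2010, Remark 1). By Theorem 3.1(i) below, $K=\lfloor n/2\rfloor$ satisfies it for every sample once $n\ge n_0(p)$.

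## 3. Finite-sample and asymptotic properties

Let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb R$, and put $D_n=\|F_n-F\|_\infty$. Let $W$ be a standard Brownian bridge, and let $\rightsquigarrow$ denote weak convergence in $\ell^\infty(\mathbb R)$. Each result states which of the following assumptions it uses.

(A1) $F$ is continuous.

(A2) The knots are *balanced*: $\mu\le\rho\min_j\mu_j$ for a fixed $\rho$.

(A3) $F$ is supported on $[0,1]$, $F\in C^{p+1}[0,1]$, $f=F'>0$ on $[0,1]$, and the knots lie in $[0,1]$.

Assumption (A2) implies $1/K\le\mu\le\rho/K$. It does not restrict the lengths of the cells, and quantile knots always satisfy it with $\rho=2$. For convergence in probability or in law, it need only hold with probability tending to one. That is the case under the conditions of Xue and Wang, where $KD_n\to0$ in probability and every cell has $F$-probability of order $1/K$.

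The main result is deterministic.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be any distinct real numbers.*

*(i) For arbitrary knots, with $C$ depending only on $p$,*
$$\|\bar F-F_n\|_\infty\le C\min\{\mu,\ \delta(F_n)^{2/3}\}.$$

*(ii) Under (A2), with $C$ depending only on $p$ and $\rho$,*
$$\|\bar F-F_n\|_\infty\le C\,\delta(F_n).$$
*There is also $\varepsilon=\varepsilon(p,\rho)>0$ such that, if $\delta(F_n)\le\varepsilon\mu$, then $\hat F$ is unique and satisfies the same bound without truncation.*

**Theorem 3.2.** *Assume (A1).*

*(i) For arbitrary knots and all $t>0$, with $C$ depending only on $p$,*
$$P\{\|\bar F-F\|_\infty>t+C\mu\}\le2e^{-2nt^2}.$$
*If $\sqrt n\,\mu\to0$ in probability, then $\sqrt n(\bar F-F)\rightsquigarrow W\circ F$.*

*(ii) Under (A2), with $C$ depending only on $p$ and $\rho$,*
$$\|\bar F-F\|_\infty\le C\{\delta(F)+D_n\},\qquad \|\bar F-F_n\|_\infty\le C\{\delta(F)+\omega(F_n-F)\}.$$

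*(iii) Assume (A2), $K\to\infty$ in probability, and $K=O_p(\sqrt n)$. The following are equivalent:*

- *(a) $\delta(F)=o_p(n^{-1/2})$;*
- *(b) $\|\hat F-F_n\|_\infty=o_p(n^{-1/2})$;*
- *(c) $\sqrt n(\hat F-F)\rightsquigarrow W\circ F$.*

Thus quantile knots with $K/\sqrt n\to\infty$ make $\bar F$ first-order efficient for every continuous $F$, even a singular one. For smaller $K$, part (iii) identifies exactly when the original estimator $\hat F$ is efficient.

**Theorem 3.3.** *Assume (A2) and (A3), with $K=K_n$ nonrandom. Then, with $C$ depending only on $p$, $\rho$ and $F$,*
$$E\|\bar F-F\|_\infty\le C(K^{-p-1}+n^{-1/2}),$$
$$\|\bar F-F_n\|_\infty=O_p\Big(K^{-p-1}+\sqrt{\frac{\log n}{nK}}+\frac{\log n}n\Big).$$
*If $K\to\infty$ and $K\log n/n\to0$, both rates hold in probability for $\hat F$.*

This removes the logarithm from Theorem 3.3 of Xue and Wang, and extends the range of $K$ from $o(\sqrt n)$ to $o(n/\log n)$. When also $\sqrt nK^{-p-1}\to0$, it strengthens their Theorem 3.4 to a functional limit.

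For the second-order results we use their loss, $\mathrm{ASE}(G)=\|G-F\|_n^2$. Put

$$\Delta_n(K)=\mathrm{ASE}(F_n)-\mathrm{ASE}(\hat F_K),\qquad b_F=\frac{2\zeta(2p+2)}{(2\pi)^{2p+2}}\int_0^1\frac{F^{(p+1)}(x)^2}{f(x)^{2p+1}}\,dx,$$

where $\zeta$ is the Riemann zeta function.

**Theorem 3.4.** *Assume (A3) and use quantile knots. Uniformly over $\log n\le K\le\sqrt n/\log n$,*
$$\Delta_n(K)=\frac{c_p}{nK}-\frac{b_F}{K^{2p+2}}+o_p\Big(\frac1{nK}+\frac1{K^{2p+2}}\Big).$$
*For any nonrandom sequence $K$ in this range, $E\Delta_n(K)$ has the same expansion with $o$ in place of $o_p$.*

The first term is the noise removed by smoothing, and its constant does not depend on $F$. The second is the squared bias. If $b_F>0$, their difference is largest at $K_0$, where it equals $G_n$:

$$K_0=\Big\{\frac{(2p+2)b_F\,n}{c_p}\Big\}^{1/(2p+1)},\qquad G_n=\frac{2p+1}{2p+2}\,\frac{c_p}{nK_0}.$$

**Theorem 3.5.** *(i) Under (A1), for $n\ge n_0(p)$ and $t>0$,*
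$$P\{\sqrt n\,\|\bar F_{\hat K}-F\|_\infty>t+(\log n)^{-1/2}\}\le2e^{-2t^2},$$
*and $\sqrt n(\bar F_{\hat K}-F)\rightsquigarrow W\circ F$.*

*(ii) Under (A3) with $b_F>0$, both $\hat K/K_0$ and $\Delta_n(\hat K)/G_n$ tend to one in probability. In particular,*
$$P\{\mathrm{ASE}(\bar F_{\hat K})<\mathrm{ASE}(F_n)\}\to1 .$$

Part (ii) concerns the realised loss. Under its assumptions, the estimator improves on $F_n$ in all samples outside an event of vanishing probability.

## 4. Examples

### 4.1. Truncation is needed

Take $p=K=1$, $X_i=i/n$ for $i<n$, and $X_n=\sqrt n$. The least squares line has slope tending to $1/13$, so $\hat F(X_n)\sim\sqrt n/13$. Since $\delta(F_n)\le1/2$, the first bound of Theorem 3.1(ii) fails for $\hat F$.

### 4.2. Balance is needed, and the exponent 2/3 is sharp

Let $p\ge2$ and take the knots $-1,0,L$, with $L\ge1$. Put $w=c/L^2$ and $\eta=w/L$, where $c=c(p)$ is small. Define $g\in\mathcal M$ by

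$$g(x)=1-w-(1-w-\eta)|x|^p\ \ (x\le0),\qquad g(x)=1-w+w(x/L)^p\ \ (x\ge0).$$

Sample from the CDF $F(x)=g(x)+\eta\min(x,0)$ on $[-1,L]$, and let $n\to\infty$ with $L$ fixed. Almost surely, $\delta(F_n)\le\eta+o(1)$.

The spline $g(x)+\eta x$ also lies in $\mathcal M$, and it equals $F$ on $[-1,0]$. Hence $\|\hat F-F\|_n\le\sqrt w\,\eta L+o(1)=\sqrt c\,\eta+o(1)$. On $[-1,0]$ the difference $\hat F-F$ is a polynomial and $f(x)\ge|x|^{p-1}/2$. Equivalence of norms on polynomials gives $|\hat F'(0)-\eta|\le\eta/2$ for small $c$ and large $n$.

Since $\hat F$ is $C^1$ and $F'(0+)=0$, Markov's inequality (Appendix 1) gives $\sup_{[0,L/2]}|\hat F-F|\ge w/(8p^2)$. Truncation preserves this bound, because $1/2\le F\le1-3w/4$ on $[0,L/2]$. Finally $w=c^{1/3}\eta^{2/3}$, and $\eta\to0$ as $L\to\infty$. So no exponent larger than $2/3$ is possible in Theorem 3.1(i).

### 4.3. The threshold $\sqrt n$ is sharp

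Let $F$ be standard exponential, and use quantile knots with $K\ge2$ and $n/K\to\infty$. By lack of memory,

$$\{F_n(s_{K-1}+x)-F_n(s_{K-1})\}/\mu_K\to1-e^{-x}$$

uniformly on $[0,1]$ in probability, and the length of the last cell tends to infinity. The limit is at positive distance from the polynomials of degree at most $p$. On the same interval, $F_n$ stays at least a multiple of $1/K$ away from $0$ and $1$.

Hence $\|\bar F-F_n\|_\infty\ge c/K$ with probability tending to one, for some $c>0$. The estimator is therefore not asymptotically equivalent to $F_n$ when $K=O(\sqrt n)$, and it is not root-$n$ consistent when $K=o(\sqrt n)$.

## Appendix 1. Notation and auxiliary lemmas

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, on $\rho$ when (A2) is assumed, and on $F$ when (A3) is assumed. We use the following standard facts. For (B1)–(B3) see de Boor (2001, Chapters IX–XI), and for (B4) see Borwein and Erdélyi (1995, Chapter 5).

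(B1) The B-splines are nonnegative and sum to one on $I$. Only $B_j,\dots,B_{j+p}$ can be nonzero on $I_j$.

(B2) For any knots, $|\beta_l|\le C\sup_{\operatorname{supp}B_l}|\sum_k\beta_kB_k|$, with $C$ depending only on the degree.

(B3) The derivative of $\sum\beta_lB_l$ has coefficients $p(\beta_{l+1}-\beta_l)/(s_l-s_{l-p})$ in the B-splines of degree $p-1$. Also $x=\sum\xi_lB_l(x)$, where $\xi_l=(s_{l-p}+\dots+s_{l-1})/p$.

(B4) Let $r$ be a polynomial of degree at most $p$ with $\sup_A|r|=1$ on an interval $A$. Then $|r'|\le2p^2/|A|$ on $A$ (Markov). The set $\{x\in A:|r(x)|\le\eta\}$ has length at most $4\eta^{1/p}|A|$ (Remez).

(B5) If a symmetric matrix has bandwidth $p$ and spectrum in $[c,C]$, the $(k,l)$ entry of its inverse is at most $C'\lambda^{|k-l|}$ in absolute value. Here $C'$ and $\lambda<1$ depend only on $p,c,C$ (Demko, Moss and Smith 1984).

Since $F_n$ jumps by $1/n$ at $X_{(n)}>s_0$, and constants belong to $\mathcal M$,

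$$1/(2n)\le\delta(F_n)\le1/2. \tag{4}$$

**Lemma A.1.** *For arbitrary knots, $\|\bar F-F_n\|_\infty\le C\mu$.*

*Proof.* Let $\beta$ be the coefficient vector of $\hat F$, and let $\bar\beta_l$ be $\beta_l$ truncated to $[0,1]$. Put $a_j=F_n(s_j)$ for $j\ge1$ and $a_j=0$ for $j\le0$, so that $0\le a_j-a_{j-1}\le\mu$. Define

$$e=\hat F-F_n,\qquad H=\max_j\int_{I_j}|e|\,dF_n,\qquad M=\max_l|\bar\beta_l-a_l|+(p+1)\mu .$$

On $I_j$ we have $a_{j-1}\le F_n\le a_j$ and $\beta_j\le\hat F\le\beta_{j+p}$. Hence both $\bar F$ and $\bar g=\sum\bar\beta_lB_l$ are within $M$ of $F_n$. We bound $M$ in terms of $H$, and then $H$ in terms of $M$.

*Step 1.* Suppose that $u=\bar\beta_l-a_l>(p+1)\mu$. Then $\beta_l\ge\bar\beta_l$. Let $k$ be the least index with $\beta_k=\beta_l$, and $m$ the least index with $a_m\ge\bar\beta_l$. Lowering $\beta_k,\dots,\beta_{m-1}$ by a small common amount preserves the constraint. Therefore

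$$\langle e,w\rangle_n\le0,\qquad w=\sum_{i=k}^{m-1}B_i .$$

The function $w$ vanishes outside cells $k-p,\dots,m-1$. The first $p$ of these contribute at least $-pH$ to $\langle e,w\rangle_n$. On the others, $\hat F\ge\bar\beta_l>F_n$. On cells $l+1,\dots,m-1-p$ we have $w=1$, and their total mass $v$ lies in $[u-(p+1)\mu,\,u]$. Since $1/n\le\mu$,

$$pH\ge\frac1n\sum_{i=1}^{nv}\Big(u-\frac in\Big)\ge\frac v2\Big(u-\frac1n\Big)\ge\frac12\{u-(p+1)\mu\}^2 .$$

Suppose instead that $u=a_l-\bar\beta_l>(2p+1)\mu$. Then $\beta_l\le\bar\beta_l$. Let $k$ be the greatest index with $\beta_k=\beta_l$, and let $m\ge0$ be the least index with $a_m\ge\bar\beta_l$. Raising coefficients shows that $\langle e,w\rangle_n\ge0$ for $w=\sum_{i=m+p+1}^kB_i$.

This $w$ vanishes outside cells $m+1,\dots,k$. The last $p$ of these contribute at most $pH$, and $e\le0$ on the others. On cells $m+p+1,\dots,l-p$ we have $w=1$ and $-e\ge F_n-a_{m+p}$. Their mass is $v\ge u-(2p+1)\mu$, and so $pH\ge v^2/2$. The two cases give

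$$M\le(3p+2)\mu+\sqrt{2pH}. \tag{5}$$

*Step 2.* The spline $\sum a_lB_l\in\mathcal M$ is within $(p+1)\mu$ of $F_n$. Hence $\|e\|_n\le(p+1)\mu$ and $H\le(p+1)\mu^{3/2}$. By (5), $M<1/2$ whenever $\mu\le\mu_0(p)$. For larger $\mu$ the lemma is trivial, so assume $M<1/2$.

Suppose that some coefficient is negative, and let $k$ be the last such index. Put $g^+=\sum\max(\beta_l,0)B_l\in\mathcal M$. Because $\bar\beta_k=0$, we have $\bar\beta_l\le2M<1$ for $l\le k+p$. Thus $g^+=\bar g$ on the cells $j\le k$. Write $\hat F_-=\max(-\hat F,0)$. There are three kinds of cell.

- For $j\le k-p$, we have $g^+=0$ and $\hat F<0$, so $e^2\ge\hat F_-^2+(g^+-F_n)^2$.
- For $k-p<j\le k$, we have $e^2\ge\hat F_-^2$ and $(g^+-F_n)^2\le M^2$.
- For $j>k$, we have $g^+=\hat F\ge0$.

Integrating and using the optimality of $\hat F$,

$$0\ge\|e\|_n^2-\|g^+-F_n\|_n^2\ge\|\hat F_-\|_n^2-p\mu M^2 .$$

The same argument with $\sum\min(\beta_l,1)B_l$ and the first coefficient exceeding one gives $\|(\hat F-1)_+\|_n^2\le p\mu M^2$. Since $|e|\le M+\hat F_-+(\hat F-1)_+$, the Cauchy–Schwarz inequality yields $H\le(1+2\sqrt p)\mu M$. Inserting this in (5) gives $M\le C\mu$. ∎

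The next lemma combines cells of comparable mass with polynomial inequalities. Chan, Diakonikolas, Servedio and Sun (2014) use these ingredients for a different estimator.

**Lemma A.2.** *Under (A2) there is $\varepsilon(p,\rho)>0$ such that $\delta(F_n)\le\varepsilon\mu$ implies*
$$c\mu\sum\beta_l^2\le\Big\|\sum\beta_lB_l\Big\|_n^2\le(p+1)\mu\sum\beta_l^2\qquad\text{for all }\beta\in\mathbb R^J.$$

*Proof.* The upper bound follows from Jensen's inequality and $\int B_l\,dF_n\le(p+1)\mu$.

Let $g\in\mathcal M$ attain $d=\delta(F_n)$. We have $d\le\varepsilon\rho\mu_j$ for every $j$, and we take $\varepsilon\rho\le1$. On $I_j$ the polynomial $g$ has oscillation at most $\mu_j+2d\le3\mu_j$, so $g'\le3p^2\mu_j/|I_j|$ by (B4). By (4), every interval $A\subset I_j$ therefore has empirical mass at most

$$3p^2\mu_j|A|/|I_j|+4d .$$

Let $r$ be a polynomial of degree at most $p$ with $\sup_{I_j}|r|=1$. The set $\{x\in I_j:|r(x)|\le\eta\}$ consists of at most $p+1$ intervals. By (B4), its empirical mass is at most $12p^2\eta^{1/p}\mu_j+4(p+1)d$. This is at most $\mu_j/2$ for suitable $\eta(p)$ and $\varepsilon(p,\rho)$. Hence, for every polynomial $r$ of degree at most $p$,

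$$\int_{I_j}r^2\,dF_n\ge c\mu\sup_{I_j}r^2 .$$

Sum over $j$ and apply (B2). ∎

**Lemma A.3.** *Assume the conditions of Lemma A.2. For responses $y\in\mathbb R^n$ at the points $X_i$, let $\beta(y)$ be the least squares coefficient vector, either with or without the order constraint. Then $|\beta(y)-\beta(y')|_\infty\le C|y-y'|_\infty$.*

*Proof.* We reduce to linear pieces as in Shen and Wang (2011) and Lebair and Shen (2015). Let $\Gamma=(\langle B_k,B_l\rangle_n)$ and $z=(\langle y,B_l\rangle_n)$. Split the indices into consecutive blocks of sizes $m_k$, and let $Z$ have the block indicators as columns. The least squares fit with coefficients constant on blocks is $Z\theta$, where

$$A\theta=r,\qquad A=Z^T\Gamma Z/\mu,\qquad r=Z^Tz/\mu .$$

Put $D=\operatorname{diag}(m_k)$. Lemma A.2 gives $cD\le A\le(p+1)D$, and $A$ has bandwidth at most $p$. Applying (B5) to $D^{-1/2}AD^{-1/2}$ and using $m_k\ge1$, we find that the absolute row sums of $A^{-1}$ are at most $C$.

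Only the $p$ indices at each end of a block interact with other blocks. So the off-diagonal entries in each row of $A$, which are nonnegative, sum to at most $2p(p+1)$. Also $|r_k|\le(p+1)m_k|y|_\infty$. The vector $\theta^0_k=r_k/A_{kk}$ thus satisfies $|\theta^0|_\infty\le C|y|_\infty$ and $|A\theta^0-r|_\infty\le C|y|_\infty$. Hence

$$|\theta|_\infty=|\theta^0-A^{-1}(A\theta^0-r)|_\infty\le C|y|_\infty ,$$

whatever the blocks. Singleton blocks give the unconstrained case.

The constrained solution is a projection onto a convex set, so it is continuous in $y$. At each $y$ it equals the block fit for its own runs of equal coefficients. Along a segment it is therefore a continuous selection from finitely many $C$-Lipschitz affine maps, and so it is $C$-Lipschitz. ∎

**Lemma A.4.** *Let $G$ be nondecreasing on $I$, and let the knots be arbitrary.*

*(i) If $g=\sum\beta_lB_l$ satisfies $\sup_I|g-G|\le\eta$, and $\beta_{l+1}\ge\beta_l-\eta$ for all $l$, then $\delta(G)\le(2p+3)\eta$.*

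*(ii) For any bounded $G_1$, $\delta(G)\le C\{\delta(G_1)+\omega(G-G_1)\}$.*

*Proof.* (i) Let $l<k$. If $k-l\le p$, then $\beta_k\ge\beta_l-p\eta$. Otherwise take $x\in I_l$ and $y\in I_{k-p}$, so that $x<y$. Then

$$\beta_k+p\eta\ge g(y)\ge g(x)-2\eta\ge\beta_l-(p+2)\eta .$$

Replacing the coefficients by their running maxima thus changes each by at most $(2p+2)\eta$, and it produces an element of $\mathcal M$.

(ii) Let $\sum\beta_lB_l$ attain $\delta(G_1)$. Apply (i) to the coefficients $\beta_l+(G-G_1)(s_l)$, with $\eta=\delta(G_1)+(p+1)\omega(G-G_1)$. ∎

## Appendix 2. Proof of Theorem 3.1

(i) Lemma A.1 gives the bound $C\mu$. For the other bound, put $d=\delta(F_n)$ and suppose that $\bar F(x)-F_n(x)=u>0$. For $1\le i\le nu$, the $i$th observation to the right of $x$ exists, because $\bar F(x)\le1$. At that observation $\hat F-F_n\ge u-i/n$. Hence

$$d^2\ge\|\hat F-F_n\|_n^2\ge\tfrac13(u-1/n)_+^3 .$$

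If $F_n(x)-\bar F(x)=u>0$, the observations to the left of $x$ give the same inequality. By (4), $u\le2d+(3d^2)^{1/3}\le Cd^{2/3}$.

(ii) Take $\varepsilon$ from Lemma A.2. If $d>\varepsilon\mu$, part (i) gives the bound $Cd/\varepsilon$. If $d\le\varepsilon\mu$, Lemma A.2 shows that $\hat F$ is unique. Let $g\in\mathcal M$ attain $d$. The constrained fit to the responses $g(X_i)$ is $g$ itself, so Lemma A.3 gives $\sup_I|\hat F-g|\le Cd$. Thus $\|\hat F-F_n\|_\infty\le Cd$, and truncation cannot increase this distance. ∎

## Appendix 3. Proof of Theorem 3.2

Part (i) follows from Theorem 3.1(i), inequality (1) and Donsker's theorem. Part (ii) follows from Theorem 3.1(ii), using $\delta(F_n)\le\delta(F)+D_n$ for the first inequality and Lemma A.4(ii) for the second.

For (iii), note that every cell has $F$-probability at most $\mu+2D_n=o_p(1)$. Asymptotic equicontinuity of the empirical process gives $\omega(F_n-F)=o_p(n^{-1/2})$.

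If (a) holds, Lemma A.4(ii) gives $\delta(F_n)=o_p(n^{-1/2})$. This is $o_p(\mu)$, since $\mu\ge1/K$ and $K=O_p(\sqrt n)$. The last assertion of Theorem 3.1(ii) then gives (b). Donsker's theorem shows that (b) implies (c).

If (c) holds, then $\sqrt n(\hat F-F)$ is asymptotically equicontinuous for the semimetric $|F(x)-F(y)|$. Hence $\omega(\hat F-F)=o_p(n^{-1/2})$. Since $\delta(\hat F)=0$, Lemma A.4(ii) with $G=F$ and $G_1=\hat F$ gives (a). ∎

## Appendix 4. Proof of Theorem 3.3

Let $h$ be the largest cell length. Let $T_l$ be the Taylor polynomial of degree $p$ of $F$ at $s_{l-p-1}$, and let $\gamma_l$ be the $l$th B-spline coefficient of $T_l$. Then $\Lambda F=\sum\gamma_lB_l$ is the quasi-interpolant of de Boor and Fix (1973). The map $\Lambda$ is linear and local, and it reproduces polynomials of degree at most $p$. Comparing neighbouring Taylor polynomials by means of (B2) gives

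$$|F-\Lambda F|\le Ch^{p+1}\sup|F^{(p+1)}|\quad\text{on }I_j, \tag{6}$$

where the supremum is over $[s_{j-p-1},s_{j+p}]$.

In the same way, $\gamma_{l+1}$ is within $Ch^{p+1}$ of the $(l+1)$th coefficient of $T_l$. By (B3), that coefficient minus $\gamma_l$ is a positive multiple of a B-spline coefficient of $T_l'$. By (B2), the latter is $f(s_{l-p-1})+O(h)$, which is positive for $h\le h_0(F)$. So $\gamma_{l+1}\ge\gamma_l-Ch^{p+1}$, and Lemma A.4(i) gives $\delta(F)\le Ch^{p+1}$. For $h>h_0$ this bound is trivial. Since $h\min f\le\mu+2D_n$,

$$\delta(F)\le C(K^{-p-1}+D_n^2).$$

Theorem 3.2(ii) and (1) now give the first assertion.

Let $P_n$ denote the empirical measure. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) imply that, with probability tending to one, every interval $A$ satisfies

$$|P_n(A)-P(A)|\le C\{(P_n(A)\log n/n)^{1/2}+\log n/n\}.$$

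Hence $\omega(F_n-F)=O_p\{(\log n/(nK))^{1/2}+\log n/n\}$, and Theorem 3.2(ii) gives the second assertion. If $K\to\infty$ and $K\log n/n\to0$, Lemma A.4(ii) shows that $\delta(F_n)=o_p(\mu)$. By Theorem 3.1(ii), truncation is then unnecessary. ∎

## Appendix 5. Proof of Theorem 3.4

Let $\Omega_n=\{D_n\le(2\log n/n)^{1/2}\}$. By (1), $P(\Omega_n^c)\le2n^{-4}$. Below, $o(\cdot)$ is uniform over samples in $\Omega_n$ and over $\log n\le K\le\sqrt n/\log n$, and $o_p(\cdot)$ is uniform over these $K$. In particular $KD_n=o(1)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

*Step 1: passage to ranks.* Put $q(t)=X_{(\lceil nt\rceil)}$, $q(0)=X_{(1)}$ and $Q=F^{-1}$. Then $\|g\|_n=\|g\circ q\|$, $s_j=q(j/K)$ for $0\le j\le K$, and $\sup|q-Q|=o(1/K)$. Since $Q$ is $C^1$, for each fixed $L$,

$$Kf(Q(t))\{q(t')-q(t)\}=K(t'-t)+o(1)\qquad(|t'-t|\le L/K). \tag{7}$$

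In particular, all cell lengths are of order $1/K$.

The spline $g=\sum F(\xi_l)B_l$ has coefficient increments at least $c/K$. By (B3) and Taylor's formula it is within $CK^{-2}$ of $F$, and hence within $o(1/K)$ of $F_n$. So Lemmas A.2 and A.3 apply. The unconstrained least squares coefficients are $F(\xi_l)+o(1/K)$, and they are therefore increasing for large $n$.

Thus $\hat F_K\circ q=\Pi(F_n\circ q)$, where $\Pi$ is the orthogonal projection onto the span of the functions $B_l\circ q$. Define

$$e=(F_n-F)\circ q,\qquad u=e-\Pi e,\qquad v=F\circ q-\Pi(F\circ q).$$

Orthogonality gives

$$\Delta_n(K)=\|u\|^2-\|v\|^2,\qquad\|\hat F_K-F_n\|_n^2=\|u+v\|^2. \tag{8}$$

Let $B_l^0$ be the B-splines on the knots $j/K$, let $A_l$ be their supports, and let $\Pi^0$ be the projection onto their span. The function $B_l\circ q$ also vanishes outside $A_l$. B-splines are affine invariant, and for $p\ge1$ they are jointly continuous in the argument and the distinct knots. So (7) gives

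$$\max_l\sup_t|B_l(q(t))-B_l^0(t)|=o(1). \tag{9}$$

The maps $\beta\mapsto\sqrt K\sum\beta_lB_l\circ q$ and $\beta\mapsto\sqrt K\sum\beta_lB^0_l$, from $\ell^2$ to $L^2[0,1]$, then differ by $o(1)$ in operator norm. The first is bounded above and below by Lemma A.2. Hence $\|\Pi-\Pi^0\|=o(1)$.

With $\tau_l=\min(l/K,1)$, define the seminorm

$$V(g)^2=\sum_l\int_{A_l}\{g(t)-g(\tau_l)\}^2\,dt .$$

Put $r=\sum\{g-g(\tau_l)\}B_l\circ q$ and $r^0=\sum\{g-g(\tau_l)\}B_l^0$. Then $g-\Pi g=r-\Pi r$ and $g-\Pi^0g=r^0-\Pi^0r^0$. Jensen's inequality bounds $\|r\|$ and $\|r^0\|$ by $V(g)$, and (9) gives $\|r-r^0\|=o(1)V(g)$. Consequently

$$\|g-\Pi g\|\le V(g),\qquad\|g-\Pi^0g\|\le V(g),\qquad\|\Pi g-\Pi^0g\|=o(1)V(g). \tag{10}$$

*Step 2: the bias.* For nonrandom knots, the form of this term is due to Barrow and Smith (1978); see also Zhou, Shen and Wolfe (1998).

Let $\psi$ be the 1-periodic extension of the Bernoulli polynomial of degree $p+1$, divided by $(p+1)!$. It has mean zero, and $\int_0^1\psi^2=2\zeta(2p+2)/(2\pi)^{2p+2}$. With $m(x)=x^{p+1}/(p+1)!$, the function $m-\psi$ is a spline of degree $p$ on the integer knots.

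On those knots $m-\Lambda m$ is 1-periodic, because $m(x+1)-m(x)$ has degree $p$. A 1-periodic spline on the integers has equal coefficients and is therefore constant. Hence $m-\Lambda m=\psi+\kappa$ for a constant $\kappa$.

Put $\varphi=(F^{(p+1)}/f^{p+1})\circ Q$ and $v_0(t)=\varphi(t)\psi(Kt)$. Expand $F$ to order $p+1$ at $q(t)$. By (6), the remainder contributes $o(K^{-p-1})$ to $F-\Lambda F$. For the term of degree $p+1$, rescale as in (7) and use continuity in the knots. This gives

$$K^{p+1}(F-\Lambda F)(q(t))=v_0(t)+\kappa\varphi(t)+o(1),$$

except on a bounded number of cells at each end, where the left side is $O(1)$.

Since $\varphi$ is continuous, (10) gives $\|\varphi-\Pi\varphi\|=o(1)$. The integer translates of a B-spline with simple integer knots sum to one, so $\psi(K\cdot)$ is orthogonal to all but $2p$ of the $B_l^0$. By (9), $\langle v_0,B_l\circ q\rangle=o(1/K)$ for these $l$, and it is $O(1/K)$ for the remaining ones. Lemma A.2 then gives

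$$\|\Pi v_0\|^2\le CK\sum_l\langle v_0,B_l\circ q\rangle^2=o(1).$$

As $\Pi$ fixes $(\Lambda F)\circ q$, we conclude that

$$\|K^{p+1}v-v_0\|=o(1),\qquad\|v_0\|^2=\int_0^1\varphi^2\int_0^1\psi^2+o(1)=b_F+o(1). \tag{11}$$

*Step 3: the constant $c_p$.* We show that

$$E\|W-\Pi^0W\|^2=\{c_p+o(1)\}/K. \tag{12}$$

The calculation uses the Fourier error kernel of spline approximation; see Blu and Unser (1999).

Let $\mathcal H=\{g:g(0)=g(1)=0,\ \|g'\|\le1\}$ be the Cameron–Martin unit ball of $W$. The Cauchy–Schwarz inequality gives $V(g)\le C/K$ on $\mathcal H$. The same argument on the circle shows that every $g\in\mathcal H$ is within $C/K$ of the space $S$ of periodic splines on the knots $j/K$.

The space $S$ has codimension $p$ in the range of $\Pi^0$. For a unit vector $\phi$ orthogonal to $S$, we have $E\langle W,\phi\rangle^2=\sup_{\mathcal H}\langle g,\phi\rangle^2\le CK^{-2}$. So replacing $\Pi^0$ by the projection onto $S$ changes the left side of (12) by $O(K^{-2})$.

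An orthogonal basis of $S$, over $\mathbb C$, consists of the constant and the functions

$$\sum_{k\equiv j\ (\mathrm{mod}\ K)}k^{-p-1}e^{2\pi ikt},\qquad1\le j<K .$$

The Fourier coefficients of $W$ with $k\ne0$ are uncorrelated, with variances $(2\pi k)^{-2}$. The expected squared distance from $W$ to $S$ is therefore

$$\frac1{4\pi^2K^2}\Big[\frac{\pi^2}3+\sum_{j=1}^{K-1}\Big\{Z_2(j/K)-\frac{Z_{2p+4}(j/K)}{Z_{2p+2}(j/K)}\Big\}\Big].$$

The integrand in (2) extends continuously to $[0,1]$, with value $\pi^2/3$ at both ends. Convergence of Riemann sums proves (12).

*Step 4: the noise.* We use the strong approximation of the uniform quantile process (Csörgő and Révész 1981, Section 4.5). For each $n$, the sample and $W$ can be defined together so that

$$\sup|\sqrt n\,e-W|=O_p(n^{-1/2}\log n)=o_p(K^{-1/2}).$$

Consider the three functionals $V(W)$, $\|W-\Pi^0W\|$ and $\langle W-\Pi^0W,v_0\rangle$. Each is a seminorm or a linear form, and each is bounded by $C/K$ on $\mathcal H$. By Gaussian concentration (Ledoux 2001, Chapter 7), each deviates from its mean by more than $x$ with probability at most $2\exp(-cK^2x^2)$. In particular, each has variance $O(K^{-2})$.

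Take $x=\eta K^{-1/2}$ for a fixed $\eta>0$, and sum over $K\ge\log n$. Using $EV(W)^2\le C/K$ and (12), we obtain, uniformly in $K$,

$$V(W)=O_p(K^{-1/2}),\qquad K\|W-\Pi^0W\|^2=c_p+o_p(1),\qquad\langle W-\Pi^0W,v_0\rangle=o_p(K^{-1/2}).$$

By (10), $\|\sqrt n\,u-(W-\Pi^0W)\|=o_p(K^{-1/2})$. Together with (11), this gives

$$\|u\|^2=\frac{c_p+o_p(1)}{nK},\qquad\|v\|^2=\frac{b_F+o(1)}{K^{2p+2}},\qquad\langle u,v\rangle=o_p\Big(\frac1{nK}+\frac1{K^{2p+2}}\Big). \tag{13}$$

The expansion in probability now follows from (8).

*Step 5: expectations.* Since $0\in\mathcal M$, we have $\|\hat F_K-F_n\|_n\le1$ and so $|\Delta_n(K)|\le4$. The event $\Omega_n^c$ therefore contributes $O(n^{-4})$ to $E\Delta_n(K)$.

On $\Omega_n$, the expansion of $\|v\|^2$ is uniform over samples, and $\|u\|\le V(e)$. Each increment $e(t)-e(\tau_l)$ in $V(e)$ is, up to sign and an error $O(1/n)$, a centred sum of at most $Cn/K$ uniform spacings. That sum has a beta distribution, so the increment has fourth moment at most $C(nK)^{-2}$. By Minkowski's inequality, $nKV(e)^2$ has bounded second moment. Hence $nK\|u\|^2\mathbf 1_{\Omega_n}$ is uniformly integrable, and its mean tends to $c_p$. ∎

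## Appendix 6. Proof of Theorem 3.5

Part (i) follows from the side condition in the definition of $\hat K$, inequality (1) and Donsker's theorem.

For (ii), put $x=K/K_0$. By (8) and (13), uniformly over $\log n\le K\le\sqrt n/\log n$,

$$\frac{nK_0}{c_p}R(K)=-\frac{1+o_p(1)}x+\frac{1+o_p(1)}{(2p+2)\,x^{2p+2}} .$$

Without the $o_p$ terms, the right side has a unique minimum at $x=1$, with value $-(2p+1)/(2p+2)$. It tends to $+\infty$ as $x\to0$ and to $0$ as $x\to\infty$.

For $K>\sqrt n/\log n$, definition (3) gives

$$nK_0R(K)/c_p\ge-2K_0\log n/\sqrt n,$$

which tends to zero because $K_0=O(n^{1/3})$. By Theorem 3.3, $K=\lceil K_0\rceil$ satisfies the side condition with probability tending to one. Hence $\hat K/K_0\to1$ in probability.

The uniformity in Theorem 3.4 now gives $\Delta_n(\hat K)/G_n\to1$ in probability. Finally, truncation to $[0,1]$ cannot increase the ASE. ∎
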